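\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\con}{\mathsf{con}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\val}{\mathit{val}}
\newcommand{\link}{\mathit{link}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wS}{\widetilde{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\up}{{\uparrow}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{scsp}{Soft Problem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Soft constraint abstraction relative to a constraint language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

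\begin{abstract}
Li and Ying proved that a mapping between c-semirings which respects
$\mathbf 0$ and $\mathbf 1$ preserves the optimal solutions of all soft
constraint problems exactly when it is an order-reflecting homomorphism.
We ask whether one can test if a mapping preserves the optimal solutions
of all problems built from a given finite set of constraints.

Suppose that the abstract semiring has finite breadth, and that either the
concrete semiring has finite breadth or the mapping is a homomorphism. We
show that any failure then occurs on a problem with a bounded number of
variables. For finite products of finite, weighted and Pareto c-semirings
this gives a decision procedure. Neither hypothesis can be dropped. The
property is undecidable, for binary constraints on a 26-element domain, for
each of two fixed mappings: the homomorphism that discards a Boolean flag
attached to a two-criteria Pareto front, and the quasi-homomorphism that
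sends such a front to half of its least first cost, rounded down.

\vskip 2mm
\noindent{\it Keywords}: Abstraction; Soft constraint satisfaction;
Constraint language; Semiring homomorphism; Breadth; Undecidability.
\end{abstract}

\section{Introduction}

In a semiring-based constraint satisfaction problem \cite{BMR97}, each
constraint grades its tuples by elements of a c-semiring. Different
c-semirings give classical, fuzzy and weighted constraints, and semirings
of Pareto fronts give optimization under several criteria \cite{BGLR08}.
To \emph{abstract} a problem $P$ is to apply a mapping $\alpha:S\to\wS$ to
all its grades, in the hope that the new problem $\alpha(P)$ is easier
\cite{BCR02,GVS97}. No optimal solution is lost if
$\Opt(P)\subseteq\Opt(\alpha(P))$.

Bistarelli, Codognet and Rossi \cite{BCR02} gave a sufficient condition for
this inclusion. Li and Ying \cite[Theorem~4.1]{LY08} found the exact one: a
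mapping that respects $\mathbf 0$ and $\mathbf 1$ guarantees the inclusion
for every $P$ if and only if it is an order-reflecting semiring
homomorphism. This excludes common operations such as rounding costs, taking
a weighted sum of criteria, or ignoring a criterion.

The problems that defeat these operations are made from constraints designed
for the purpose. An application usually has a fixed stock $\Gamma$ of
constraints, a \emph{constraint language}, which it combines in networks of
arbitrary size and shape. A mapping that is unsafe in general may well be
safe on all such networks. So we ask: given $\Gamma$, can we tell whether
$\alpha$ preserves the optimal solutions of every problem built from
$\Gamma$? If it does not, how many variables are needed to see the failure?
To our knowledge these questions have not been considered.

The answers depend on \emph{breadth}, the number of terms needed to reproduce
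an arbitrary finite sum in the semiring. If $\wS$ has finite breadth, and
either $S$ has finite breadth or $\alpha$ is a homomorphism, then the number
of variables needed is bounded in terms of the breadths and the domain size
(Theorem~\ref{thm:small}). For finite products of finite, weighted and Pareto
c-semirings, preservation is then decidable (Corollary~\ref{cor:dec}). For
weighted constraints with finite costs it is equivalent to the solvability of
one system of linear inequalities (Theorem~\ref{thm:weighted}).

Our main result is that the question becomes undecidable if either hypothesis
is removed. It is undecidable for one fixed homomorphism, a projection onto
the semiring of two-criteria Pareto fronts (Theorem~\ref{thm:proj}). It is
also undecidable for one fixed rounding map from that semiring to the weighted
semiring (Theorem~\ref{thm:round}). Without the rounding, the latter map is a
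homomorphism and the question is decidable. With one criterion in place of
two, it is decidable for both maps.

Section~2 fixes the definitions. Section~3 bounds the size of counterexamples
and gives the decision procedure, Section~4 treats weighted constraints, and
Section~5 proves the two undecidability theorems. Related work is discussed in
Section~6, and Section~7 concludes.

\section{Soft constraints over a language}

We write $\N=\{0,1,2,\dots\}$. The expression $[\,\cdot\,]$ is $1$ if the
enclosed statement holds and $0$ otherwise.

\subsection{c-semirings and their mappings}

A \emph{c-semiring} is a commutative semiring
$\langle S,+,\times,\mathbf 0,\mathbf 1\rangle$ in which $a+a=a$ and
$a+\mathbf 1=\mathbf 1$. It is ordered by $a\le_S b\iff a+b=b$. Larger values
are better, sums are least upper bounds, and both operations are monotone.

A \emph{homomorphism} preserves $+,\times,\mathbf 0,\mathbf 1$. A
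\emph{quasi-homomorphism} \cite{LY08} preserves $+,\mathbf 0,\mathbf 1$ and
satisfies $\alpha(a\times b)\le_{\wS}\alpha(a)\times\alpha(b)$. A mapping is
\emph{order-reflecting} if $\alpha(a)<_{\wS}\alpha(b)$ implies $a<_S b$.

\begin{defi}[breadth]
A c-semiring has \emph{breadth at most $b$} if every nonempty finite sum in it
equals a nonempty subsum with at most $b$ terms. It has \emph{finite breadth}
if this holds for some $b$.
\end{defi}

Totally ordered c-semirings have breadth $1$. Finite c-semirings, such as the
Boolean semiring $\mathbb B=\{0,1\}$, have finite breadth. The breadth of a
finite product is at most the sum of the breadths of the factors.

\begin{ex}[weighted and Pareto semirings]
The \emph{weighted} semiring is
$W=\langle\N\cup\{\infty\},\min,+,\infty,0\rangle$. Its order reverses the
numerical order. When we speak of costs, we compare them numerically.

The \emph{Pareto} semiring $F_k$ (cf.\ \cite{BGLR08}) consists of the upward
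closed subsets of $\N^k$. Its sum is union, its product is Minkowski addition,
and its order is inclusion. An element is given by its finite set of minimal
points, and $\up Y$ denotes the upward closure of $Y$. We have $F_1\cong W$. The
semiring $F_2$ has infinite breadth, since no term of
$\sum_{i=0}^n\up\{(i,n-i)\}$ can be omitted.
\end{ex}

We call a c-semiring \emph{standard} if it is a finite product of finite
c-semirings and Pareto semirings.

\subsection{Languages and problems}

\begin{defi}[$\Gamma$-problem]
A \emph{language} over $S$ is a finite set $\Gamma$ of functions $f:D^r\to S$,
of possibly different arities, on a nonempty finite domain $D$. A
\emph{$\Gamma$-problem} $P$ consists of a finite set $X$ of variables, a subset
$\con\subseteq X$, and a finite list of constraints $f(x_1,\dots,x_r)$ with
$f\in\Gamma$ and $x_i\in X$. Variables and constraints may be repeated.
\end{defi}

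An \emph{assignment} is a map $s:X\to D$. Its value $\val_P(s)$ is the product
of the values of the constraints under $s$. A \emph{tuple} is a map
$t:\con\to D$, and its value is
\[
\Sol(P)(t)=\sum_{s\text{ extends }t}\val_P(s).
\]
The set $\Opt(P)$ of \emph{optimal solutions} consists of the tuples whose
value is maximal among the values of tuples.

For any mapping $\alpha:S\to\wS$, the problem $\alpha(P)$ is obtained by
replacing each $f$ with $\alpha\circ f$. If $\alpha$ is a homomorphism, then
\begin{equation}\label{eq:hom}
\Sol(\alpha(P))(t)=\alpha(\Sol(P)(t)).
\end{equation}

\begin{defi}[preservation on a language]
A \emph{counterexample} for $\alpha$ and $\Gamma$ is a $\Gamma$-problem $P$
with $\Opt(P)\not\subseteq\Opt(\alpha(P))$. If there is none, $\alpha$
\emph{preserves optimal solutions on $\Gamma$}.
\end{defi}

\begin{rmk}
In \cite{LY08} different constraints must involve different sets of variables.
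To put a $\Gamma$-problem in that form, give each constraint a new variable
outside $\con$ on which it does not depend. Since $+$ is idempotent, neither
$\Sol(P)$ nor $\Sol(\alpha(P))$ changes.
\end{rmk}

\begin{ex}\label{ex:parity}
Let $D=D_1\times D_2$. Suppose each $f\in\Gamma$ is a weighted constraint
$f_1+2f_2$, where $f_i$ has costs in $\{0,1\}$ and depends only on the
$D_i$-coordinates of its arguments. An assignment of least cost minimizes the
two parts separately. Reducing costs modulo $2$ leaves just the first part.
Hence it preserves optimal solutions on $\Gamma$, although it is not even
monotone.
\end{ex}

\section{Small counterexamples}

Let $d=|D|$. We shrink a counterexample by identifying variables, while keeping
a few chosen assignments.

\begin{lem}\label{lem:identify}
Let $t,t'$ be tuples of a $\Gamma$-problem $P$. Let $U$ be the set of tuples $u$
such that $u(x)=u(y)$ whenever $t(x)=t(y)$ and $t'(x)=t'(y)$. Let $E$ be a set
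of extensions of $t$ or $t'$, containing an extension of each. Then there is a
$\Gamma$-problem $Q$ with at most $d^2+d^{|E|}$ variables, whose set of tuples
can be identified with $U$, such that for all $u\in U$
\[
\sum_{s\in E,\ s\text{ extends }u}\val_P(s)\ \le_S\ \Sol(Q)(u)\ \le_S\ \Sol(P)(u).
\]
The same inequalities hold for $\alpha(P)$ and $\alpha(Q)$, for every mapping
$\alpha$.
\end{lem}

\begin{proof}
Identify two variables if they are both in $\con$ or both outside it, and every
member of $E$ gives them the same value. There are at most $d^2$ classes in
$\con$ and at most $d^{|E|}$ outside. The assignments of the resulting problem
$Q$ correspond to the assignments of $P$ that are constant on classes, and have
the same concrete and abstract values. They include all of $E$. The tuples of
$Q$ correspond to the members of $U$.
\end{proof}

\begin{thm}\label{thm:small}
Let $\wS$ have breadth at most $\tilde b$, and suppose that $\alpha:S\to\wS$
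does not preserve optimal solutions on $\Gamma$.
\begin{itemize}
\item[(i)] If $S$ has breadth at most $b$, there is a counterexample with at
most $d^2+d^{\,\tilde b+b}$ variables.
\item[(ii)] If $\alpha$ is a homomorphism, there is a counterexample with at
most $d^2+d^{\,\tilde b+d^{d^2}}$ variables, whatever $S$ is.
\end{itemize}
\end{thm}

\begin{proof}
Take $P$, $t\in\Opt(P)$ and $t'$ with
$\Sol(\alpha(P))(t)<_{\wS}\Sol(\alpha(P))(t')$. Put into $E$ at most $\tilde b$
extensions of $t'$ whose abstract values sum to $\Sol(\alpha(P))(t')$. Whichever
extensions of $t$ we add to $E$, Lemma~\ref{lem:identify} gives
\begin{equation}\label{eq:keep}
\Sol(\alpha(Q))(t')=\Sol(\alpha(P))(t')>_{\wS}\Sol(\alpha(P))(t).
\end{equation}

(i) Add at most $b$ extensions of $t$ whose values sum to $\Sol(P)(t)$. In
passing from $P$ to $Q$, the value of $t$ is unchanged and every other value
can only decrease. So $t\in\Opt(Q)$. The abstract value of $t$ can only
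decrease, so $t\notin\Opt(\alpha(Q))$ by \eqref{eq:keep}.

(ii) We have $|U|\le d^{d^2}$. For each $u\in U$ add one extension $s_u$ of $t$,
chosen with $\val_P(s_u)\not\le_S\Sol(P)(u)$ if this is possible. The tuple $t$
need not be optimal in $Q$, but there is $u\in\Opt(Q)$ with
$\Sol(Q)(t)\le_S\Sol(Q)(u)$. Then
\[
\val_P(s_u)\le_S\Sol(Q)(t)\le_S\Sol(Q)(u)\le_S\Sol(P)(u).
\]
By the choice of $s_u$, every extension of $t$ in $P$ has value at most
$\Sol(P)(u)$. Thus $\Sol(P)(t)\le_S\Sol(P)(u)$, and equality holds because
$t\in\Opt(P)$. By \eqref{eq:hom},
\[
\Sol(\alpha(Q))(u)\le_{\wS}\Sol(\alpha(P))(u)=\Sol(\alpha(P))(t).
\]
So $u\notin\Opt(\alpha(Q))$ by \eqref{eq:keep}.
\end{proof}

A bound like the one in (ii) characterizes finite breadth.

\begin{pro}\label{pro:breadth}
If $\wS$ has infinite breadth, there is a homomorphism $\alpha$ onto $\wS$ with
the following property. For every $k\ge1$, some language on the domain $\{0,1\}$
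has a counterexample, but none with fewer than $k$ variables.
\end{pro}

\begin{proof}
Let $T$ be the c-semiring $0<\varepsilon<1$ with $\varepsilon^2=0$, and let
$\alpha:\wS\times T\to\wS$ be the projection. Since $\wS$ has arbitrarily long
sums from which no term can be omitted, there are elements $a_u$,
$u\in\{0,1\}^k$, none of which is below the sum of the others. Let $a$ be the
sum of all of them but one. Take $\Gamma=\{f\}$, where $f(0,u)=(a,\varepsilon)$
and $f(1,u)=(a_u,0)$. The single constraint $f(x_0,\dots,x_k)$ with
$\con=\{x_0\}$ is a counterexample.

In any counterexample, an optimal tuple $t$ is beaten in the first coordinate by
some $t'$, so $t$ beats $t'$ in the second coordinate. With no constraints, or
with two or more, all second coordinates are equal. Hence there is one
constraint, and the second coordinates of $t$ and $t'$ are $\varepsilon$ and
$0$. The first coordinate of $t$ is then at least $a$. That of $t'$ is a sum of
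at most $2^{|X|}$ of the $a_u$, and it exceeds $a$ only if all $2^k$ of them
occur.
\end{proof}

A problem with few variables may still repeat its constraints arbitrarily often,
so one more step is needed for decidability. We use the decidability of
Presburger arithmetic, the first-order theory of $\langle\N,+,\le\rangle$
\cite{Pre29}.

\begin{lem}\label{lem:presburger}
Let $S$ and $\wS$ be standard. Given $\Gamma$, the functions $\alpha\circ f$ for
$f\in\Gamma$, and a number $N$, one can decide whether there is a counterexample
with at most $N$ variables.
\end{lem}

\begin{proof}
Up to renaming there are finitely many choices of $X$ and $\con$. For each
choice there are finitely many possible constraints, and a problem is the vector
$(n_j)$ of their multiplicities. The concrete and abstract values of a tuple have
the form $\sum_s\prod_j a_{s,j}^{n_j}$ with known elements $a_{s,j}$. Being a
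counterexample is a Boolean combination of inequalities between such values. It
therefore suffices to express one inequality, in one factor of the semiring, by a
Presburger formula in $(n_j)$.

In a finite factor $T$ the powers $a^n$ decrease, and are constant for
$n\ge|T|$. So a finite case distinction suffices. In $F_k$, a point $z$ lies in
$\prod_j a_j^{n_j}$ exactly when there are $n_{j,g}\in\N$, with $g$ ranging over
the minimal points of $a_j$, such that $\sum_g n_{j,g}=n_j$ for all $j$ and
$\sum_{j,g}n_{j,g}\,g\le z$. Sums are expressed by disjunction, and inclusion by
quantifying over $z$.
\end{proof}

Theorem~\ref{thm:small} and Lemma~\ref{lem:presburger} give the following.

\begin{cor}\label{cor:dec}
Let $S$ and $\wS$ be standard, with $\wS$ of finite breadth. Suppose that $S$ has
finite breadth or that $\alpha$ is a homomorphism. Given $\Gamma$ and the
functions $\alpha\circ f$, one can decide whether $\alpha$ preserves optimal
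solutions on $\Gamma$.
\end{cor}

For example, this applies to the homomorphism $F_k\to W$ that sends a front to
the least value on it of a sum of the criteria with fixed weights in $\N$.

\section{Weighted constraints}

In this section $S=\wS=W$, and all costs in $\Gamma$ and their images under
$\alpha$ are finite. Write $c_P(s)$ and $\tilde c_P(s)$ for the costs of an
assignment $s$ in $P$ and in $\alpha(P)$. An operation $g:D^2\to D$ is applied to
tuples coordinatewise. In Example~\ref{ex:parity}, the concrete problem splits
into the abstract problem and a remainder that can be minimized separately.
Condition (3) below shows that, up to scaling, such a splitting explains every
case of preservation.

\begin{thm}\label{thm:weighted}
Under these assumptions the following are equivalent.
\begin{itemize}
\item[(1)] $\alpha$ preserves optimal solutions on $\Gamma$.
\item[(2)] There are rationals $\omega_g\ge0$, one for each $g:D^2\to D$, such
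that for all $f:D^r\to\N$ in $\Gamma$ and all $x,y\in D^r$,
\begin{equation}\label{eq:lp}
\alpha(f(x))-\alpha(f(y))\le\sum_g\omega_g\bigl(f(x)-f(g(x,y))\bigr).
\end{equation}
\item[(3)] There is $M>0$ such that every $\Gamma$-problem $P$ satisfies
\[
M\min c_P=\min\tilde c_P+\min(Mc_P-\tilde c_P).
\]
\end{itemize}
\end{thm}

\begin{proof}
(1)$\Rightarrow$(2). If \eqref{eq:lp} has no nonnegative solution, Farkas' lemma
gives $n_{f,x,y}\in\N$ such that
\begin{gather*}
\sum n_{f,x,y}\bigl(f(x)-f(g(x,y))\bigr)\le0\quad\text{for all }g,\\
\sum n_{f,x,y}\bigl(\alpha(f(x))-\alpha(f(y))\bigr)>0.
\end{gather*}
Let $X=\con=D^2$, and take $n_{f,x,y}$ copies of the constraint
$f((x_1,y_1),\dots,(x_r,y_r))$. The assignments are the operations $g$. The first
line says that the first projection is optimal. The second says that the second
projection has smaller abstract cost. This is a counterexample.

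(2)$\Rightarrow$(3). The weight of the first projection does not affect
\eqref{eq:lp}, so we may assume $M=\sum_g\omega_g>0$. For assignments $s,s'$,
summing \eqref{eq:lp} over the constraints of $P$ gives
\[
\tilde c_P(s)-\tilde c_P(s')\le Mc_P(s)-\sum_g\omega_g\,c_P(g(s,s'))
\le Mc_P(s)-M\min c_P .
\]
Thus $M\min c_P\le\tilde c_P(s')+(Mc_P-\tilde c_P)(s)$ for all $s,s'$. This is
one inequality in (3), and the other always holds.

(3)$\Rightarrow$(1). An optimal tuple extends to an assignment minimizing $c_P$.
By (3), this assignment minimizes both $\tilde c_P$ and $Mc_P-\tilde c_P$. So the
tuple is optimal in $\alpha(P)$.
\end{proof}

Unary constraints are enough to rule out nontrivial splittings.

\begin{cor}
Suppose also that $\alpha(0)=0$ and that $\Gamma$ contains $\chi_a(x)=[x=a]$ for
each $a\in D$. Then $\alpha$ preserves optimal solutions on $\Gamma$ if and only
if $\alpha\circ f-\alpha(1)f$ is constant for each $f\in\Gamma$.
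\end{cor}

\begin{proof}
Sufficiency is clear. For necessity, fix $x,y\in D$. The inequalities
\eqref{eq:lp} for the $\chi_a$ add up to $0\le0$, so they are equalities. For
$a\ne x$ they say that the operations with $g(x,y)=a$ have total weight
$\alpha(1)[a=y]$. In particular, operations of positive weight satisfy
$g(x,y)\in\{x,y\}$. Hence for tuples $x,y$ that differ in one coordinate,
\eqref{eq:lp} reads $\alpha(f(x))-\alpha(f(y))\le\alpha(1)(f(x)-f(y))$.
Exchanging $x$ and $y$ gives equality, and the claim follows.
\end{proof}

\section{Undecidability with two criteria}

From now on $F=F_2$. For $a\in F$ let $\pi(a)$ be the least first coordinate of
a point of $a$, with $\pi(\emptyset)=\infty$. This is a homomorphism $F\to W$. We
consider the mappings
\[
\pr:F\times\mathbb B\to F,\quad \pr(a,b)=a,\qquad\qquad
\rho:F\to W,\quad\rho(a)=\lfloor\pi(a)/2\rfloor ,
\]
where $\rho(\emptyset)=\infty$. The first is a homomorphism. The second is a
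quasi-homomorphism, since
$\lfloor(i+j)/2\rfloor\ge\lfloor i/2\rfloor+\lfloor j/2\rfloor$.

A \emph{quadratic system} in the unknowns $X_1,\dots,X_m$ is a finite set of
equations
\[
\ell(1,X_1,\dots,X_m,X_1^2,\dots,X_m^2)=\ell'(1,X_1,\dots,X_m,X_1^2,\dots,X_m^2),
\]
where $\ell,\ell'$ are linear forms with coefficients in $\N$. No algorithm
decides whether a polynomial equation with integer coefficients has a solution in
$\N$ \cite{Mat93}. The same then holds for quadratic systems. Indeed, a
polynomial equation can be broken into equations $X=1$, $X+Y=Z$ and $XY=Z$, and
the last can be replaced with $U=X+Y$ and $U^2=X^2+Y^2+2Z$.

Fix a quadratic system $\Sigma$. For each of the two mappings we compute a
language that has a counterexample exactly when $\Sigma$ is solvable in $\N$. We
first express solvability by identities between piecewise linear functions, then
represent such functions in $F$, and finally let the problems over a language
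supply the unknowns.

\subsection{Tables and tests}

Let $J$ be the set of \emph{counters} $e$, $e'$ and $a_k,b_k,p_k,q_k,r_k$ for
$1\le k\le m$. A \emph{table} is a finite family of rows $v_w\in\N^J$. For a
counter $j$ we write $j(w)$ for its entry in row $w$, and a bar denotes the sum
over all rows. For $p,q\in\N$, the \emph{pair} $\pair pq$ stands for the function
\[
\theta\mapsto\min(\theta p,(1-\theta)q),\qquad 0\le\theta\le1 .
\]
The pair is \emph{null} if $pq=0$; the function is then zero. The \emph{tests}
are the following identities. There are two for each $k$, with the subscript $k$
omitted, and one for each equation of $\Sigma$:
\begin{align}
\sum_w\pair{p(w)}{q(w)+p(w)}&=\pair{\bar e}{\bar a}+\sum_w\pair{p(w)}{q(w)},\label{t1}\\
\sum_w\pair{p(w)}{r(w)+2q(w)+p(w)}&=\pair{\bar e}{\bar b}+\sum_w\pair{p(w)}{r(w)},\label{t2}\\
\pair{\bar e}{\ell(\bar e,\bar a_1,\dots,\bar b_m)}&=
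\pair{\bar e}{\ell'(\bar e,\bar a_1,\dots,\bar b_m)}.\label{t3}
\end{align}
A table \emph{passes} if all tests hold as identities of functions. It
\emph{passes exactly} if the two sides of each test contain the same non-null
pairs with the same multiplicities.

\begin{lem}\label{lem:tables}
If $\Sigma$ is solvable, some table with $\bar e=\bar e'=1$ passes exactly. If
some table with $\bar e>0$ passes, then $\Sigma$ is solvable.
\end{lem}

\begin{proof}
Given a solution, take one row with $e=e'=1$, $a_k=X_k$ and $b_k=X_k^2$. For each
$k$ and each integer $0\le z<X_k$, add a row with $(p_k,q_k,r_k)=(1,z,z^2)$. All
other entries are zero. The non-null pairs on each side of \eqref{t1} are
$\pair1z$, and those on each side of \eqref{t2} are $\pair1{z^2}$, for
$1\le z\le X_k$. The two sides of \eqref{t3} are the same pair.

Conversely, suppose a table with $\bar e>0$ passes. Divide the tests by
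$1-\theta$ and put $y=\theta/(1-\theta)\in[0,\infty)$. Then $\pair pq$ becomes
$p\min(y,q/p)$ if $p>0$, and $0$ if $p=0$. Fix $k$ and put $X=\bar a/\bar e$. For
real $z$, let $\nu(z)$ be the sum of $p(w)$ over the rows with $p(w)>0$ and
$q(w)/p(w)=z$. This function has finite support and vanishes for $z<0$. Comparing
the changes of slope of the two sides of \eqref{t1} at $y=z$, we get
\[
\nu(z-1)=\bar e\,[z=X]+\nu(z)\qquad(z>0).
\]
Adding these equations at $z+1,z+2,\dots$ gives
\[
\nu(z)=\bar e\,[X-z\text{ is a positive integer}]\qquad(z>-1).
\]
If $X$ were not an integer, $\nu$ would be positive at
$X-\lceil X\rceil\in(-1,0)$. So $X\in\N$, and $\nu$ equals $\bar e$ on
$\{0,\dots,X-1\}$ and zero elsewhere. For large $y$, test \eqref{t2} now gives
\[
\bar b=\sum_{w:\,p(w)>0}(2q(w)+p(w))=\sum_z\nu(z)(2z+1)=\bar eX^2 .
\]
Finally, \eqref{t3} for large $y$ shows that the numbers $X_k=\bar a_k/\bar e$
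solve $\Sigma$.
\end{proof}

We list every test twice, the second time with its sides exchanged, and number
the list $i=1,\dots,I$. Side $\sigma\in\{1,2\}$ of test $i$ has the form
\[
\pair{B^\sigma_{i,0}(\bar v)}{B^\sigma_{i,1}(\bar v)}
+\sum_w\pair{A^\sigma_{i,0}(v_w)}{A^\sigma_{i,1}(v_w)},
\]
where the $A$'s and $B$'s are linear forms, possibly zero, with coefficients in
$\N$. A table passes if and only if side $1$ is pointwise at most side $2$ in
every listed test.

\subsection{Profiles}

Let $L=4I+4$. The intervals $[k-1,k]$ with $1\le k\le L$ are called \emph{cells}.
For nonempty $a\in F$ define
\[
h_a(\lambda)=\min\{\lambda i+j:(i,j)\in a\},\qquad0\le\lambda\le L .
\]
Then $h_{a+b}=\min(h_a,h_b)$ and $h_{a\times b}=h_a+h_b$.

A \emph{profile} is a function $\psi$ on $[0,L]$ that is affine on each cell,
takes integer values at integers, and has $\psi(0)=0$. For sets $\cA,\cA'$ of
profiles, $\cA'$ \emph{covers} $\cA$ on a cell if for each $\psi\in\cA$ there is
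$\psi'\in\cA'$ with $\psi'\le\psi$ on that cell.

Fix a positive integer $c$, to be chosen below, and let
$H(\lambda)=2c\sum_{l=1}^L\min(\lambda,l)$. Call a profile \emph{$n$-bounded} if
its slopes have absolute value at most $nc$. For such a profile $\psi$, the slope
of $nH+\psi$ on $[k-1,k]$ is within $nc$ of $2nc(L-k+1)$. Hence $nH+\psi$ is
concave and nondecreasing, and equals $\sum_{l=1}^Ln_l\min(\lambda,l)$ for unique
$n_l\in\N$. Define
\[
\Pi_n(\psi)=\prod_{l=1}^L\bigl(\up\{(1,0),(0,l)\}\bigr)^{n_l},\qquad
\Pi_n(\cA)=\sum_{\psi\in\cA}\Pi_n(\psi).
\]
Directly from the definition,
\begin{equation}\label{eq:Pi}
\begin{gathered}
\Pi_n(\psi)\times\Pi_{n'}(\psi')=\Pi_{n+n'}(\psi+\psi'),\\
h_{\Pi_n(\psi)}=nH+\psi,\qquad\pi(\Pi_n(\psi))=0 .
\end{gathered}
\end{equation}

The next lemma says that inclusion between such fronts can be checked one cell at
a time. This lets two criteria carry any number of tests.

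\begin{lem}\label{lem:cells}
Let $\cA,\cA'$ be finite sets of $n$-bounded profiles. Then
$\Pi_n(\cA)\subseteq\Pi_n(\cA')$ if and only if $\cA'$ covers $\cA$ on every cell.
\end{lem}

\begin{proof}
Let $\psi$ be $n$-bounded and put $\Psi=nH+\psi$. Form the list containing $n_l$
copies of each $l$, and delete its $i$ largest entries (all of them if there are
fewer). The least $j$ with $(i,j)\in\Pi_n(\psi)$ is the sum of the remaining
entries. This sum is at least $\Psi(k)-ki$ for each $k\in\{0,\dots,L\}$. Equality
holds when $k$ is the largest remaining entry, or when $k=0$ if none remains. So
for $(i,j)\in\N^2$,
\begin{equation}\label{eq:member}
(i,j)\in\Pi_n(\psi)\iff j\ge\max_{0\le k\le L}\bigl(\Psi(k)-ki\bigr).
\end{equation}

Let $R_k$ consist of the integers within $nc$ of $2nc(L-k+1)$. Add all larger
integers to $R_1$, and all smaller nonnegative integers to $R_L$. These sets cover
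$\N$. If $i\in R_k$, the slopes of $\Psi$ are at least $i$ before the cell
$[k-1,k]$ and at most $i$ after it. Hence the maximum in \eqref{eq:member} is
attained at $k-1$ or $k$, for every $n$-bounded $\psi$. This proves that covering
implies inclusion.

Conversely, assume the inclusion, and fix $\psi\in\cA$ and a cell $[k-1,k]$. Take
$i=\Psi(k)-\Psi(k-1)\in R_k$ and $j=\Psi(k)-ki=\Psi(k-1)-(k-1)i$. Then
$(i,j)\in\Pi_n(\psi)$, so $(i,j)\in\Pi_n(\psi')$ for some $\psi'\in\cA'$. By
\eqref{eq:member}, $\psi'(k-1)\le\psi(k-1)$ and $\psi'(k)\le\psi(k)$.
\end{proof}

\subsection{The common form of the two languages}

The domain $D$ has two \emph{root} values, the \emph{modes} $-$ and $+$, and 24
\emph{inner} values $(\mu,\sigma,\beta,\tau,\gamma)$, where
\[
(\mu,\sigma)\in\{(-,1),(+,1),(+,2)\},\qquad\beta,\tau,\gamma\in\{0,1\}.
\]
We call $\mu$ the mode of an inner value, $(\sigma,\beta,\tau)$ its
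\emph{branch}, and $\gamma$ its \emph{private bit}. Thus side $2$ of the tests is
available only in mode $+$.

Each language consists of binary constraints $\link$ and $f_j$, $j\in J$. The
constraint $\link$ has value $\mathbf 1$ on two inner values with the same mode
and branch, and value $\mathbf 0$ otherwise. The constraint $f_j$ has value
$\mathbf 0$ unless its first argument is a root value $\mu$ and its second is an
inner value of mode $\mu$. Its remaining values will be built from the profiles
\[
\varphi_j^{\sigma\beta\gamma}=\sum_{i=1}^I\Bigl(
B^\sigma_{i,\beta}(1_j)\,\eta_{4i+2-\beta}+
A^\sigma_{i,\gamma}(1_j)\,\eta_{4i+2-\gamma}\Bigr).
\]
Here $1_j\in\N^J$ is the unit vector and
$\eta_k(\lambda)=\max(0,1-|\lambda-k|)$. These profiles vanish on $[0,4]$. We
choose $c\ge3$ so that they are all $1$-bounded.

Consider an arbitrary problem $P$ over such a language. An assignment is
\emph{feasible} if no constraint has value $\mathbf 0$ under it, and a tuple is
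feasible if it has a feasible extension. In both languages, and in their
translations, the assignments of nonzero value will be exactly the feasible ones.
So $P$ is not a counterexample if it has no feasible assignment, and we assume it
has one. Then optimal tuples are feasible, and each variable that occurs in a
constraint is either a root variable or an inner variable.

A \emph{component} is a connected component of the constraint graph. A component
without any $f_j$ contributes the factor $\mathbf 1$ to every feasible tuple, and
we ignore it. A \emph{piece} is a connected component of the graph formed by the
inner variables and the links. A constraint $f_j(x,w)$ belongs to the piece of
$w$. A component or piece is \emph{visible} if it meets $\con$, and \emph{hidden}
otherwise.

A feasible assignment amounts to a choice of a mode for each component, a branch
allowed by that mode for each piece, and a private bit for each inner variable. A
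feasible tuple fixes the modes of the visible components, the branches of the
visible pieces, and the private bits of the variables in $\con$. By
distributivity, its value is the product of
\begin{itemize}
\item one factor for each hidden component, independent of the tuple; and
\item one factor for each piece of a visible component, namely the sum, over the
choices left open in that piece, of the product of its constraints.
\end{itemize}

The \emph{table of a piece} $K$ has a row for each $w\in K$, in which $j(w)$ is
the number of constraints $f_j(\cdot,w)$. For $\sigma\in\{1,2\}$, let
$\cA_K^\sigma$ be the set of profiles
\[
\sum_{w\in K}\sum_{j\in J}j(w)\,\varphi_j^{\sigma\beta\gamma_w}
\]
obtained from all choices of the bits $\beta$ and $\gamma_w$. Let $\Phi_K^\sigma$
be their pointwise minimum.

\begin{lem}\label{lem:piece}
The table of $K$ passes if and only if $\Phi_K^1\le\Phi_K^2$. If it passes
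exactly, then $\cA_K^1$ covers $\cA_K^2$ on every cell.
\end{lem}

\begin{proof}
At $\lambda=4i+1+\theta$, with $1\le i\le I$ and $0\le\theta\le1$, we have
$\eta_{4i+2}=\theta$ and $\eta_{4i+1}=1-\theta$, and all other $\eta_k$ vanish. On
this cell the members of $\cA_K^\sigma$ are therefore the functions obtained from
side $\sigma$ of test $i$ by replacing each pair $\pair pq$, independently, with
$\theta p$ or $(1-\theta)q$. Their minimum is that side of the test. If the table
passes exactly, a choice for side $2$ can be copied on the matching non-null pairs
of side $1$, and the null pairs of side $1$ can be replaced with zero.

On any other cell all members of $\cA_K^\sigma$ are nonnegative, and one of them
vanishes: take all bits $0$ or all bits $1$. Both claims follow.
\end{proof}

When $\Sigma$ is solvable, the same network will be a counterexample for both
mappings.

\begin{scsp}\label{sp:zero}
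Take a table with $\bar e=\bar e'=1$ that passes exactly. The problem $P_0$ has a
root variable $x$, and an inner variable $w$ for each row. The inner variables are
joined in a path by links, and there are $j(w)$ copies of $f_j(x,w)$. We set
$\con=\{x\}$. There is one piece $K$, which is hidden and has the given table. The
feasible tuples are $-$ and $+$.
\end{scsp}

\subsection{Discarding a flag}

\begin{thm}\label{thm:proj}
It is undecidable whether the homomorphism $\pr:F\times\mathbb B\to F$ preserves
optimal solutions on a given language, even for binary constraints on a domain
with 26 elements.
\end{thm}

\begin{proof}
Put $\xi_{+,0}=\xi_{+,1}=\eta_1+\eta_3$, $\xi_{-,0}=3\eta_1$ and
$\xi_{-,1}=3\eta_3$. These profiles vanish on $[4,L]$, and
$\min(\xi_{-,0},\xi_{-,1})=0$. Complete the language by
\[
f_j\bigl(\mu,(\mu,\sigma,\beta,\tau,\gamma)\bigr)=
\Bigl(\Pi_1\bigl(\varphi_j^{\sigma\beta\gamma}+[j=e]\,\xi_{\mu,\tau}\bigr),\ [\mu=+]\Bigr).
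\]
The profile of a feasible assignment is the sum of the profiles contributed by its
constraints. Let $\cA(t)$ be the set of profiles of the feasible extensions of a
tuple $t$. By \eqref{eq:Pi}, the abstract value of $t$ is $\Pi_n(\cA(t))$, where
$n$ is the number of constraints other than links. Call the second coordinate of
the concrete value the \emph{flag}. A feasible tuple has flag $1$ exactly when it
gives every visible component mode $+$.

Suppose $\Sigma$ is solvable, and consider Soft Problem~\ref{sp:zero}. By
Lemma~\ref{lem:piece}, $\cA(-)$ covers $\cA(+)$ on the cells in $[4,L]$. It also
does so on each cell in $[0,4]$, since one of $\xi_{-,0},\xi_{-,1}$ vanishes
there. But $\cA(+)$ does not cover $\cA(-)$ on $[0,1]$. By Lemma~\ref{lem:cells},
the tuple $+$ is not optimal in $\pr(P_0)$. It is optimal in $P_0$, being the only
tuple with flag $1$.

Conversely, let $P$ be any counterexample. Take $t\in\Opt(P)$ and $t'$ with
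$\Pi_n(\cA(t))\subsetneq\Pi_n(\cA(t'))$. Both tuples are feasible. The flag of $t$
is $1$, for otherwise $t'$ would be better than $t$ in $P$. Obtain $t^*$ from $t'$
by changing every mode to $+$.

The sets $\cA(t^*)$ and $\cA(t)$ have the same restrictions to $[0,4]$, because
both tuples give every visible component mode $+$. On $[4,L]$, each member of
$\cA(t')$ agrees with a member of $\cA(t^*)$, and $\cA(t')$ covers $\cA(t)$ on
each cell by Lemma~\ref{lem:cells}. So $\cA(t^*)$ covers $\cA(t)$ on every cell.
Since $t^*$ has flag $1$ and $t$ is optimal, Lemma~\ref{lem:cells} gives
\begin{equation}\label{eq:star}
\Pi_n(\cA(t^*))=\Pi_n(\cA(t))\subsetneq\Pi_n(\cA(t')).
\end{equation}
Applying $h$, we find that $\Delta=\min\cA(t')-\min\cA(t^*)\le0$ on $[0,L]$.

Let $\mathcal K$ be the set of pieces of the visible components to which $t'$
gives mode $-$. By the factorization above,
$\Delta=\sum_{K\in\mathcal K}\Delta_K$, where
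\[
\Delta_K=\begin{cases}
\Phi_K^1-\min(\Phi_K^1,\Phi_K^2)-\bar e_K(\eta_1+\eta_3)&\text{if $K$ is hidden},\\
\bar e_K(\xi_{-,\tau_K}-\eta_1-\eta_3)&\text{if $K$ is visible}.
\end{cases}
\]
Here $\bar e_K$ is the total of $e$ in the table of $K$, and $\tau_K$ is the bit
fixed by $t'$. On $[4,L]$ every $\Delta_K$ is nonnegative, and hence zero. On
$[0,4]$ we have $\Phi_K^1=\Phi_K^2=0$. By Lemma~\ref{lem:piece}, the table of
every hidden $K\in\mathcal K$ passes.

Suppose all these hidden pieces had $\bar e_K=0$. Then
$0\ge\Delta(1)+\Delta(3)=\sum_{K\in\mathcal K}\bar e_K$, so no piece in
$\mathcal K$ contains $f_e$. Changing their modes to $+$ then changes no profile.
Thus $\cA(t')\subseteq\cA(t^*)$, contrary to \eqref{eq:star}. So some table with
$\bar e>0$ passes, and $\Sigma$ is solvable by Lemma~\ref{lem:tables}.

The language is computable from $\Sigma$, which completes the reduction.
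\end{proof}

\subsection{Rounding a cost}

The abstract semiring is now totally ordered. The construction relies on a
feature that \eqref{eq:hom} excludes for homomorphisms: two tuples with the same
concrete value can have different abstract values.

\begin{thm}\label{thm:round}
It is undecidable whether the quasi-homomorphism $\rho:F\to W$ preserves optimal
solutions on a given language, even for binary constraints on a domain with 26
elements.
\end{thm}

\begin{proof}
In $F$ take $u=\up\{(1,0)\}$, $z_0=\up\{(0,1)\}$, $z_1=\up\{(1,0),(0,2)\}$ and
$z=z_0+z_1$. The functions $h_{z_0}=1$, $h_{z_1}=\min(\lambda,2)$ and
$h_z=\min(\lambda,1)$ are distinct. Also $\pi(u)=1$ and
$\pi(z_0)=\pi(z_1)=\pi(z)=0$. Complete the language by
\[
f_j\bigl(\mu,(\mu,\sigma,\beta,\tau,\gamma)\bigr)
=\Pi_1(\varphi_j^{\sigma\beta\gamma})\times g_j(\mu,\tau),
\]
where $g_j=\mathbf 1$ for $j\ne e,e'$, and $g_e,g_{e'}$ are given below. The last
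two columns refer to a piece with totals $\bar e,\bar e'$. They show the product
of its factors $g_j$ and its cost in the abstract problem.
\[
\begin{array}{l|cc|cc}
(\mu,\tau)&g_e&g_{e'}&\text{product}&\text{abstract cost}\\\hline
(-,\tau)&u^2z_\tau&u^2&u^{2\bar e+2\bar e'}z_\tau^{\bar e}&\bar e+\bar e'\\
(+,0)&uz&u^3&u^{\bar e+3\bar e'}z^{\bar e}&\bar e'\\
(+,1)&u^3z&u&u^{3\bar e+\bar e'}z^{\bar e}&\bar e
\end{array}
\]

Suppose $\Sigma$ is solvable. In Soft Problem~\ref{sp:zero}, with $n$ constraints
other than links,
\[
\Sol(P_0)(-)=\Pi_n(\cA_K^1)\,u^4(z_0+z_1),\qquad
\Sol(P_0)(+)=\Pi_n(\cA_K^1\cup\cA_K^2)\,u^4z .
\]
These values are equal by Lemmas~\ref{lem:cells} and~\ref{lem:piece}, so both
tuples are optimal. Their abstract costs are $2$ and $1$. Thus $P_0$ is a
counterexample.

Now suppose $\Sigma$ is not solvable. Let $P$ be any problem with a feasible
assignment, and let $t\in\Opt(P)$. Under a feasible assignment each piece has
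abstract cost at least $\min(\bar e,\bar e')$. Call $\tau$ \emph{good} for the
piece if $(+,\tau)$ attains this cost. A good $\tau$ gives $u$ the exponent
$\bar e+\bar e'+2\min(\bar e,\bar e')$, the least exponent in the table above. We
show that $t$ has an extension attaining the lower bound in every piece, so that
$t\in\Opt(\rho(P))$.

We use the following observation. If every factor in a product of nonempty
elements of $F$ grows or stays the same, and $h$ changes for at least one factor,
then the product grows strictly. This holds because $h$ turns products into sums
and reverses inclusion.

Suppose $t$ gives mode $-$ to a visible component that contains a piece $K$ with
$\bar e+\bar e'>0$. Change the mode of this component to $+$, and choose a good
$\tau$ in each of its visible pieces. The factor of each of its pieces is a
product of three parts: one built from the profiles $\varphi$, a power of $u$, and
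one built from $z_0,z_1$. Each part grows or stays the same. For $K$, the function
$h$ of some part changes:
\begin{itemize}
\item If $\bar e\ne\bar e'$, the exponent of $u$ decreases.
\item If $\bar e=\bar e'>0$ and $K$ is visible, $z_\tau^{\bar e}$ becomes
$z^{\bar e}$.
\item If $\bar e=\bar e'>0$ and $K$ is hidden, its table does not pass, by
Lemma~\ref{lem:tables}. The minimum of its profiles changes from $\Phi_K^1$ to
$\min(\Phi_K^1,\Phi_K^2)$, and these differ by Lemma~\ref{lem:piece}.
\end{itemize}
The new tuple is strictly better than $t$, a contradiction. So every piece to
which $t$ gives mode $-$ has $\bar e=\bar e'=0$, and attains the bound.

Likewise, $t$ fixes a good $\tau$ in each visible piece of mode $+$, since
otherwise changing $\tau$ would lower the exponent of $u$ and change nothing else.
It remains to give the hidden components mode $+$, and every hidden piece of mode
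$+$ a good $\tau$. This yields the required extension, so there is no
counterexample. Again the language is computable from $\Sigma$.
\end{proof}

\begin{cor}
For neither $\pr$ nor $\rho$ is the least number of variables in a counterexample,
when one exists, bounded by a computable function of the language.
\end{cor}

\begin{proof}
The semirings involved are standard, so such a bound and
Lemma~\ref{lem:presburger} would decide preservation.
\end{proof}

\section{Related work}

\subsection{Abstraction of soft constraints}

The closest work is that of Li and Ying \cite{LY08}, which builds on the Galois
insertions of Bistarelli et al.\ \cite{BCR02} and also covers the aggregation
compatible mappings of de Givry et al.\ \cite{GVS97}. The conditions in these
papers concern the mapping alone. In our terms, the theorem of Li and Ying
describes the mappings that preserve optimal solutions on every language. The
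passage to an optimal tuple above $t$ in Theorem~\ref{thm:small}(ii) is borrowed
from the proof of their Theorem~5.1.

Both of our undecidable cases lie within the earlier frameworks. Projections are
among the basic homomorphisms of \cite[Example~2.3]{LY08}. The mapping $\rho$ is
an abstraction in the sense of \cite{BCR02}: it is a surjective
quasi-homomorphism, and its upper adjoint sends $k$ to $\up\{(2k,0)\}$ and
$\infty$ to $\emptyset$.

\subsection{Constraint languages and query containment}

Identifying variables by their values under a list of assignments is the idea
behind the indicator problem of Jeavons, Cohen and Gyssens \cite{JCG99}.
Combining it with Farkas' lemma is the standard method of the algebraic theory of
valued constraints \cite{CCCJZ13,TZ16}, where it is used to study expressibility
and tractability. Section~4 applies that method to the comparison of two sets of
optimal solutions. Condition (3) of Theorem~\ref{thm:weighted} parallels the
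classical description of the Minkowski summands of multiples of a polytope by
their normal fans, which goes back to Shephard \cite{She63}.

A $\Gamma$-problem can be read as a conjunctive query, and $\Gamma$ as a database
annotated in a semiring. Query containment in that setting is studied in
\cite{KRS14}. Under bag semantics, Hilbert's tenth problem was used to prove
containment undecidable for unions of conjunctive queries \cite{IR95}, and
undecidability for single conjunctive queries has recently been announced
\cite{Bag26a,Bag26b}. In containment the queries are given and the database
varies. Here the database is given, the query varies, and sums are idempotent, so
that solutions cannot be counted. The tests \eqref{t1} and \eqref{t2} obtain
squares by the familiar device of comparing a collection with a shifted copy of
itself.

\section{Conclusions}

We have studied the preservation of optimal solutions relative to a constraint
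language. Theorem~\ref{thm:small} and Proposition~\ref{pro:breadth} show that a
c-semiring has finite breadth exactly when, for every homomorphism into it, the
number of variables needed for a counterexample is bounded in terms of the domain
size. For standard semirings with an abstract semiring of finite breadth,
preservation is decidable for homomorphisms, and for all mappings if the concrete
semiring has finite breadth too. Theorems~\ref{thm:proj} and~\ref{thm:round} show
that two criteria suffice for undecidability when either hypothesis is dropped.

We have not classified individual mappings outside these hypotheses. In
particular, we do not know whether preservation is decidable for the homomorphism
$F_3\to F_2$ that discards a numerical criterion. The proof of
Theorem~\ref{thm:proj} depends on the discarded flag being lost as soon as one
visible component takes mode $-$.

\end{document}
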